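\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Cp}{\mathsf C}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{An Optimal Van Trees Inequality for Fully Interactive Federated Learning
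under Privacy and Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients in a federated protocol must protect their samples and can send only
so many bits. The van Trees inequality of Cai and Li accounts for privacy:
a $\rho$-zCDP client with $n$ samples contributes at most $n(e^{2\rho}-1)$
units of whitened Fisher information to a fully interactive transcript.
We replace this factor by an explicit capacity that also depends on the
dimension $p$ and the number of bits $b$, and we prove that the capacity is
optimal, up to universal constants, for all $(n,p,b,\rho)$. The inequality
needs no tail condition on the score and holds for every privacy definition
given by $f$-divergence bounds. At high privacy the capacity is of order
$\min\{p,n\rho,b\}$. At low privacy it can be polynomially smaller than the
earlier bound even with unlimited communication. We deduce minimax rates for
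large-alphabet distribution estimation and for nonparametric regression with
many clients. When clients hold several samples, privacy and communication
constraints together can cost polynomially more than either one alone.
The main tool is a second moment bound for sums of scores with data dependent
weights.
\end{abstract}

\noindent\textbf{Keywords:} differential privacy, communication constraints,
federated learning, van Trees inequality, Fisher information

\section{Introduction}

In differentially private federated learning, each of $m$ clients holds a
local sample, and an estimator is computed from the messages they publish.
The clients may speak many times, react to one another, and use the same
observations repeatedly. A lower bound for this model has to measure how much
statistical information any such conversation can carry.

Cai and Li~\cite{CL} gave a general answer under zero-concentrated differential
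privacy (zCDP). They split the Fisher information of the transcript into
client contributions $A_l$. If client $l$ has $n_l$ observations, raw
information matrix $J_l$ and budget $\rho_l$, they proved that
\begin{equation}\label{eq:CL}
 A_l\preceq J_l,\qquad \Tr(J_l^\dagger A_l)\le n_l(e^{2\rho_l}-1).
\end{equation}
Their scalar and matrix van Trees inequalities follow from \eqref{eq:CL}.
They give optimal rates in several models when the budgets are bounded and the
messages can be arbitrarily long.

Three questions remain. The first, raised in the conclusion of~\cite{CL}, is how
the contraction combines with a limit on communication. The second is whether
\eqref{eq:CL} has the right order when $\rho_l$ is large. The third is what
replaces it under other privacy definitions, since the approximate DP theorem
of~\cite{CL} assumes sub-Gaussian scores. We treat all three with one inequality.

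\subsection{Our contributions}

We attach to each client a capacity $\Cp_l$, computed from its sample size, its
bit budget, its privacy constraint and the dimension. We prove that
$\Tr(J_l^\dagger A_l)\lesssim\Cp_l$ for every regular model and every fully
interactive protocol. This gives scalar and matrix van Trees inequalities
(Theorems~\ref{thm:scalar} and~\ref{thm:matrix}). Under zCDP the capacity is at
most a constant times the factor in \eqref{eq:CL}. For every choice of the
parameters, a one round protocol in a multinomial model attains it
(Theorem~\ref{thm:optimal}). Table~\ref{tab:capacity} shows four regimes.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabularx}{\textwidth}{@{}X|l|l@{}}
\toprule
Regime & Optimal order (this paper) & Bound in \cite{CL}\\
\midrule
zCDP, $\rho\le1/\log(en)$ & $p\wedge n\rho\wedge b$ & $p\wedge n\rho$\\
zCDP, $\rho$ fixed, $b\le n$, $p\ge n^2$
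 & $b\,e^{2\sqrt{\rho\Lambda}}/\sqrt\Lambda$ & $n$\\
zCDP, $b=\infty$, $1\le\rho\le\ell\le3\rho$
 & $p\,e^{-(\ell-\rho)^2/(4\rho)}$ & $p\wedge ne^{2\rho}$\\
$(\epsilon_0,\delta)$-DP, $\delta\le\epsilon_0^2\le1$
 & $(p\wedge n\epsilon_0^2\wedge b)+p\delta$
 & $p\wedge\{n\epsilon_0^2+p\delta\sqrt n\log\frac1\delta\}$\\
\bottomrule
\end{tabularx}
\caption{The largest value of $\Tr(J^\dagger A)$ over $p$-dimensional models for
a client with $n$ samples and $b$ bits. Here $\Lambda=\log(en/b)$ and
$\ell=\log(p/n)$. Constants in the second row depend on $\rho$. The last entry
of the right column assumes sub-Gaussian scores.}
\label{tab:capacity}
\end{table}

The first row is not the minimum of a privacy bound and a communication bound.
Without privacy, $b$ bits can carry about $2^b$ units of whitened information.
High privacy lowers this to $b$ in every model. For example, when estimating a
distribution on $4n^2$ symbols, pure $1$-DP alone allows squared error of order
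$1/m$, and so does a limit of $O(\log n)$ bits alone. Under both constraints the
minimax error is of order $n/(m\log n)$; see Section~\ref{sec:discrete}.
The third row involves no communication limit. At $\ell=2\rho$ it improves
\eqref{eq:CL} by the factor $(p/n)^{1/8}$.

Our results concern orders of magnitude. When $b=\infty$ and $\rho$ is bounded,
\eqref{eq:CL} already has the optimal order, and its constant is better than ours.

\subsection{Related work}

\paragraph{Lower bounds under privacy}
Barnes, Chen and \"Ozg\"ur~\cite{BCO} bounded Fisher information under pure local
privacy, with a dependence on the budget governed by the tails of the score.
The score attack~\cite{CWZ} treats central approximate DP by truncation.
Van Trees arguments for federated privacy appear in~\cite{CCV,APP} and, for
vertically partitioned data, in~\cite{ACC}. The closest work is~\cite{CL}.
We use its protocol model and its decomposition of the transcript information,
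and we replace its single client contraction.

\paragraph{Lower bounds under communication constraints}
Barnes, Han and \"Ozg\"ur~\cite{BHO} showed that the Fisher information in $b$
bits grows at most like $2^b$ for scores of bounded variance, and at most like
$b$ for sub-Gaussian scores. The second bound extends to mutual information
budgets~\cite{BO}. Acharya et al.~\cite{ACLST} studied distribution estimation
with several samples per client and no privacy. The communication term in
Proposition~\ref{prop:discrete} is an expected-length counterpart of one of
their regimes.

\paragraph{Joint constraints}
With one sample per client, Chen, Kairouz and \"Ozg\"ur~\cite{CKO} proved that
the optimal error in mean and frequency estimation is set by the more stringent
of the two constraints. Our results show that this principle fails for several
samples under sample level privacy. We know of no earlier contraction inequality
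that captures this effect. The tools borrowed in the proofs are credited where
they are used.

\paragraph{Notation}
The relations $\lesssim,\gtrsim,\asymp$ hide universal constants unless another
dependence is stated. Logarithms are natural, $\norm\cdot$ is the Euclidean
norm, and $I(\cdot\,;\cdot)$ is mutual information. We write $J^\dagger$ for the
pseudoinverse of $J$ and $P_J$ for the projection onto its range.

\section{Federated Learning Setup}

We use the public transcript model of~\cite[Section 2]{CL}. Client $l\in[m]$
holds $X^{(l)}=(X^{(l)}_1,\dots,X^{(l)}_{n_l})$. In each of finitely many rounds,
every client publishes a message computed from its data, its private state and
randomness, and the public history. The server may publish randomized functions
of the public history, including initial public randomness. The parties use
independent random seeds, and no algorithm depends on the unknown parameter.
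The transcript $G$ consists of everything published.

For a continuous convex $f:[0,\infty)\to\R$, let
$D_f(P\|Q)=\int f(\mathrm dP/\mathrm dQ)\dd Q$, where mass of $P$ singular to
$Q$ is charged at the rate $\lim_{z\to\infty}f(z)/z$. These divergences are
jointly convex and do not increase under post-processing.

\begin{definition}[Privacy constraint]
A privacy constraint is a family $\F$ of such functions $f$, each with a bound
$c_f\ge f(1)$. A protocol satisfies $\F$ for client $l$ if $D_f(P\|Q)\le c_f$ for
all $f\in\F$ whenever $P$ and $Q$ are the laws of $G$ on two inputs that differ
in one observation of that client.
\end{definition}

\begin{example}
The bounds $c_f=e^{\rho\alpha(\alpha-1)}$ for $f(z)=z^\alpha$, $\alpha>1$, define
$\rho$-zCDP~\cite{BS}, exactly as it is used in~\cite{CL}. A single $\alpha$
gives R\'enyi DP. The function $f(z)=(z-e^{\epsilon_0})_+$ with $c_f=\delta$
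gives $(\epsilon_0,\delta)$-DP, and a family of these gives Gaussian DP.
The empty family imposes no privacy.
\end{example}

\begin{definition}[Bit budget]
Client $l$ has bit budget $b_l\in[1,\infty)$ if each of its messages belongs to a
prefix-free set of binary strings determined by the public history, and the
expected total length of its messages is at most $b_l$ under every parameter
value. A client scheduled to be silent sends the empty string. We write
$b_l=\infty$ when its messages are unrestricted.
\end{definition}

Server messages and public randomness are not charged. A hard limit on length
is a special case of a bit budget. From now on, client $l$ satisfies a
constraint $\F_l$ and has bit budget $b_l$.

We describe a constraint through the randomized responses that it permits. For
$\epsilon\in[0,\infty]$, let $R^1_\epsilon$ and $R^0_\epsilon$ be the Bernoulli
laws with means $1/(1+e^{-\epsilon})$ and $1/(1+e^\epsilon)$, and put
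$d_f(\epsilon)=D_f(R^1_\epsilon\|R^0_\epsilon)$. For finite $\epsilon$,
\[
 d_f(\epsilon)=\frac{f(e^\epsilon)+e^\epsilon f(e^{-\epsilon})}{1+e^\epsilon}.
\]
A probability law $\nu$ on $[0,\infty]$ is \emph{admissible} for $\F$ if
$\int d_f\dd\nu\le c_f$ for all $f\in\F$. This says that randomized response at
a publicly drawn level $\epsilon\sim\nu$ satisfies $\F$.

\begin{definition}[Capacity]
With suprema over admissible laws, let
\[
 h=\sup_\nu\int(1\wedge\epsilon^2)\dd\nu(\epsilon),\qquad
 V(\tau)=\sup_\nu\int_{[\tau,\infty]}(p\wedge ne^\epsilon)\dd\nu(\epsilon).
\]
The capacity is
\begin{equation}\label{eq:capacity}
 \Cp(n,p,b,\F)=\min\{p,nh,b\}
 +\sup_{\tau\ge1}\min\Bigl\{\frac{be^\tau}{\tau},V(\tau)\Bigr\}.
\end{equation}
We abbreviate $\Cp_l=\Cp(n_l,p,b_l,\F_l)$.
\end{definition}

The first term comes from small privacy losses, at which one bit carries a
bounded amount of information. The second comes from large losses. At level
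$\tau$ one bit carries about $e^\tau/\tau$ units, and $V(\tau)$ is the amount
that privacy allows at this level or above.

\section{General Federated van Trees Lower Bounds}

The observations $X_i^{(l)}\sim P_{\theta,li}$ are independent, with
$\theta\in\Theta\subseteq\R^p$ and scores $s_{li}$. Write
\[
 S_l=\sum_{i=1}^{n_l}s_{li}(X_i^{(l)}),\qquad
 J_l(\theta)=\Cov_\theta(S_l),\qquad
 A_l(\theta)=\Cov_\theta(\E_\theta[S_l\mid G]).
\]
Let $I_G(\theta)$ be the Fisher information of $G$, and let $\pi$ be a prior with
information matrix $J_\pi$. Throughout this section we impose the regularity
conditions of~\cite{CL}, recalled as Assumption~\ref{ass:reg}. The lower bounds
are proved in Appendix~\ref{app:proof}.

\subsection{Scalar trace bound for homogeneous clients}

Suppose first that all observations have the same law, with Fisher information
$I_x(\theta)$.

\begin{proposition}[Trace contraction]\label{prop:trace}
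For every protocol and every $\theta$,
\[
 \Tr I_G(\theta)\le\mathcal I(\theta):=\sum_{l=1}^m
 \bigl[512\,\Cp_l\,n_l\norm{I_x(\theta)}_\op\wedge n_l\Tr I_x(\theta)\bigr].
\]
\end{proposition}

\begin{theorem}[Scalar van Trees inequality]\label{thm:scalar}
Every estimator $\hat\theta(G)$ satisfies
\[
 \E_\pi\E_\theta\norm{\hat\theta-\theta}^2
 \ge\frac{p^2}{\int\mathcal I(\theta)\dd\pi(\theta)+\Tr J_\pi}.
\]
\end{theorem}

Theorem 3.2 of~\cite{CL} has $n_l(e^{2\rho_l}-1)$ in place of $512\,\Cp_l$.

\subsection{Matrix extension for heterogeneous clients}

The same replacement is valid when the observations have different laws.

\begin{theorem}[Matrix contraction and van Trees inequality]\label{thm:matrix}
For every protocol and every $\theta$,
\begin{equation}\label{eq:main}
 I_G(\theta)=\sum_{l=1}^mA_l(\theta),\qquad
 0\preceq A_l(\theta)\preceq J_l(\theta),\qquad
 \Tr[J_l(\theta)^\dagger A_l(\theta)]\le512\,\Cp_l.
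\end{equation}
Consequently every estimator $\hat\theta(G)$ satisfies
\[
 \E_\pi\E_\theta\norm{\hat\theta-\theta}^2\ge
 \inf_{\{B_l\}}\Tr\Bigl[J_\pi+\int\sum_{l=1}^m
 J_l^{1/2}B_lJ_l^{1/2}\dd\pi\Bigr]^{-1},
\]
where the infimum runs over measurable $B_l(\theta)$ with
$0\preceq B_l(\theta)\preceq P_{J_l(\theta)}$ and $\Tr B_l(\theta)\le512\,\Cp_l$.
\end{theorem}

\subsection{Optimality}

\begin{theorem}[The capacity is attained]\label{thm:optimal}
Fix $n,p\ge1$, $b\in[1,\infty]$, $K\ge1$ and a constraint $\F$. Suppose that
$p\ge n$, or that the point mass at some $\epsilon_0\ge\sqrt{h/K}$ is admissible.
Then there are a $p$-dimensional i.i.d.\ multinomial model and an interior
parameter $\theta$ with the following property. For every $m$, some one round
protocol with $(n_l,b_l,\F_l)=(n,b,\F)$ has
\[
 \Tr I_G(\theta)\gtrsim K^{-1}\,m\,\Cp(n,p,b,\F)\,n\norm{I_x(\theta)}_\op.
\]
The hypothesis holds with a universal $K$ for $\rho$-zCDP with any $\rho>0$, and
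for $(\epsilon_0,\delta)$-DP with $\delta\le\epsilon_0^2$.
\end{theorem}

In these cases no quantity of smaller order can replace $\Cp_l$ in
Proposition~\ref{prop:trace} or in \eqref{eq:main}. The proof is in
Appendix~\ref{app:optimal}.

\subsection{Discussion}

\subsubsection{Concentrated privacy}

The next two propositions are proved in Appendix~\ref{app:capacity}.

\begin{proposition}\label{prop:zcdp}
Under $\rho$-zCDP with $\rho>0$, we have $\Cp\le4n(e^{2\rho}-1)$ and
\begin{equation}\label{eq:zcdp}
 \Cp\asymp\min\{p,n(\rho\wedge1),b\}+\sup_{\epsilon\ge1\vee\rho}
 \min\Bigl\{\frac{be^\epsilon}\epsilon,\
 (p\wedge ne^\epsilon)e^{-(\epsilon-\rho)^2/(4\rho)}\Bigr\}.
\end{equation}
In particular, with $\Lambda=\log(en/b)$ and $\ell=\log(p/n)$:
\begin{enumerate}[label=(\roman*)]
\item If $\rho\le1/\log(en)$, then $\Cp\asymp\min\{p,n\rho,b\}$.
\item If $b\le n$ and $p\ge n^2$, then
 $\Cp\asymp b\,e^{2\sqrt{\rho\Lambda}}/\sqrt\Lambda$, with constants depending on $\rho$.
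\item If $b=\infty$ and $\rho\ge1$, then
\[
 \Cp\asymp\begin{cases}
 p,&\ell\le\rho,\\
 p\,e^{-(\ell-\rho)^2/(4\rho)},&\rho\le\ell\le3\rho,\\
 ne^{2\rho},&\ell\ge3\rho.
 \end{cases}
\]
\end{enumerate}
\end{proposition}

The outer regimes in (iii) are the two bounds in \eqref{eq:CL}. In the middle
regime, an optimal protocol uses the privacy level $\log(p/n)$, about as often
as zCDP permits.

\subsubsection{Approximate privacy}

\begin{proposition}\label{prop:approx}
Under $(\epsilon_0,\delta)$-DP with $\epsilon_0\ge0$ and $0\le\delta\le1$,
\[
 \Cp\asymp\min\Bigl\{p,\ n\sinh^2(\epsilon_0/2)+n\delta,\
 \frac{be^{\epsilon_0}}{1+\epsilon_0}\Bigr\}+p\delta.
\]
\end{proposition}

For bounded $\epsilon_0$, this is at most a constant times
$n\epsilon_0^2+(n+p)\delta$. It removes the sub-Gaussian assumption
of~\cite[Theorem B.5]{CL}, and its order is no larger than the bound there
whenever $\delta\le\epsilon_0^2$ or $p\ge\sqrt n$.

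Pure $1$-DP has capacity of order $b$ in the setting of
Proposition~\ref{prop:zcdp}(ii). Under a bit budget, zCDP with a constant
parameter therefore permits more information than pure DP with a constant
parameter, by a factor that is unbounded as $n/b$ grows.

\section{Applications}

In this section $(n_l,b_l,\F_l)=(n,b,\F)$ for all clients, the constraint $\F$ is
arbitrary, and $\Cp(p)=\Cp(n,p,b,\F)$. Minimax risks are taken over all fully
interactive protocols and estimators. Every upper bound uses one round and
public randomness. Proofs are in Appendix~\ref{app:applications}.

\subsection{Distribution Estimation}\label{sec:discrete}

The observations are i.i.d.\ from a distribution $\theta$ on $[k]$ with
$\max_j\theta_j\le2/k$. Let $\mathcal R_k$ be the minimax value of
$\E\norm{\hat\theta-\theta}^2$ over this class.

\begin{proposition}\label{prop:discrete}
If $k\ge4n^2$, then
\begin{equation}\label{eq:discrete}
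 \mathcal R_k\asymp\frac1k\wedge
 \Bigl\{\frac{k}{mn\,\Cp(k)}+\frac{\log(k/n)}{mb}\Bigr\}.
\end{equation}
The upper bound, and the lower bound without the last term, hold for all $k\ge4n$.
\end{proposition}

Take $n\ge2$, $k=4n^2$, $b=\lceil\log_2k\rceil$ and $m\ge n^3$. With pure $1$-DP
and no bit budget, $\Cp(k)\asymp n$ and the risk is of order $1/m$. With the bit
budget and no privacy, it is again of order $1/m$. With both, $\Cp(k)\asymp\log n$
and the risk is of order $n/(m\log n)$. If $1$-zCDP replaces $1$-DP, the joint
risk is $n^{1-o(1)}/m$, whereas \eqref{eq:CL} yields a lower bound of order $1/m$.

\subsection{Nonparametric Regression}

Each observation is $(U,Y)$, where $U$ is uniform on $[0,1]$, $Y=g(U)+\xi$, and
$\xi$ is an independent standard normal variable. Let $\mathcal R_\alpha$ be the
minimax squared $L^2$ risk when $g$ ranges over the unit ball of the H\"older
space $C^\alpha[0,1]$.

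\begin{proposition}\label{prop:regression}
With constants depending on $\alpha>0$,
\[
 \sup_{p\ge1}\Bigl\{p^{-2\alpha}\wedge\frac{p^2}{mn\,\Cp(p)}\Bigr\}
 \lesssim\mathcal R_\alpha\lesssim
 \inf_{p\ge2n}\Bigl\{p^{-2\alpha}+\frac{p^2}{mn\,\Cp(p)}
 +\frac{p\log(2p/n)}{mb}\Bigr\}.
\]
\end{proposition}

Under zCDP with $\rho\le1/\log(en)$, the lower bound becomes
\[
 \mathcal R_\alpha\gtrsim1\wedge\Bigl\{(mn)^{-\frac{2\alpha}{2\alpha+1}}
 +(\rho mn^2)^{-\frac\alpha{\alpha+1}}+(bmn)^{-\frac\alpha{\alpha+1}}\Bigr\}.
\]
The first two terms are those of~\cite{CCV,CL}. Here $\Cp(p)\lesssim b$, so the
last term of the upper bound is dominated by the middle one. The display is
therefore the minimax rate whenever $m(n\rho\wedge b)\ge n^{2\alpha+1}$.

Next let $b=\infty$, $\rho\ge1$ and $p_0=(mn)^{1/(2\alpha+1)}\ge2n$. The
nonprivate rate $p_0^{-2\alpha}$ is attainable exactly when
$\Cp(\lceil p_0\rceil)\gtrsim p_0$, that is, when
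$\log(p_0/n)\le\rho+O(\sqrt\rho)$. The bound \eqref{eq:CL} detects no cost of
privacy once $\log(p_0/n)\le2\rho$. The budget at which privacy becomes free is
thus asymptotically twice the one that \eqref{eq:CL} suggests.

\section{Conclusion}

We determined, up to universal constants, the largest whitened Fisher
information that a zCDP client can contribute to an interactive transcript, for
every sample size, dimension, privacy budget and bit budget. The same capacity
bounds the information under any $f$-divergence constraint, and it is optimal
for all of them when $p\ge n$.

Two cases are left open. We do not prove optimality when $p<n$ and the second
condition of Theorem~\ref{thm:optimal} fails, as for approximate DP with
$\delta\gg\epsilon_0^2$. Also, the estimators in our applications need a
resolution at least of order $n$, so we do not match the regression lower bound
when there are few clients.

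\appendix
\section{Proof}\label{app:proof}

\begin{assumption}[{Regularity, as in \cite[Assumption 1]{CL}}]\label{ass:reg}
The local densities are continuously differentiable in $\theta$, the scores are
centered and square integrable, and $\int\norm{J_l}_\op\dd\pi<\infty$. The set
$\Theta$ is compact with piecewise smooth boundary. The prior has a continuously
differentiable density that vanishes on the boundary, and $J_\pi$ is finite.
All spaces are standard Borel. The laws of $G$ are dominated and differentiable,
with score $\E_\theta[\sum_lS_l\mid G]$.
\end{assumption}

We use two known facts. The first is the van Trees inequality~\cite{GL},
\begin{equation}\label{eq:vt}
 \E_\pi\E_\theta\norm{\hat\theta-\theta}^2
 \ge\Tr\Bigl(J_\pi+\int I_G\dd\pi\Bigr)^{-1}
 \ge\frac{p^2}{\Tr J_\pi+\int\Tr I_G\dd\pi}.
\end{equation}
The second is~\cite[Lemma A.3 and Corollary A.4]{CL}. In any public transcript
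protocol, private or not, the local datasets are independent given $G$, and hence
\begin{equation}\label{eq:decomp}
 I_G(\theta)=\sum_lA_l(\theta).
\end{equation}

\subsection{Privacy levels and mutual information}

Part (a) of the next lemma is the familiar representation of a symmetric binary
experiment as a mixture of binary symmetric channels. Part (b) is the extremal
property of randomized response~\cite{KOV}.

\begin{lemma}\label{lem:levels}
\begin{enumerate}[label=(\alph*)]
\item If both $(P,Q)$ and $(Q,P)$ obey the bounds in $\F$, then
$D_f(P\|Q)\le2\sup_\nu\int d_f\dd\nu$ for every continuous convex $f\ge0$, where
$\nu$ ranges over admissible laws.
\item If $\nu$ is admissible, then publishing $\epsilon\sim\nu$ and running an
$\epsilon$-DP mechanism satisfies $\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\nu$ be the law of $\epsilon=|\log(\mathrm dP/\mathrm dQ)|$ under
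$(P+Q)/2$. The densities of $P$ and $Q$ with respect to this measure are
$2/(1+e^{\pm\epsilon})$, in some order. Hence
$D_f(P\|Q)+D_f(Q\|P)=2\int d_f\dd\nu$ for every $f$. Taking $f\in\F$ shows that
$\nu$ is admissible, and taking $f\ge0$ gives the claim.

(b) Let $P,Q$ be adjacent output laws of an $\epsilon$-DP mechanism, with
$0<\epsilon<\infty$. The kernel sending $1$ to $(e^\epsilon P-Q)/(e^\epsilon-1)$
and $0$ to $(e^\epsilon Q-P)/(e^\epsilon-1)$ maps $(R^1_\epsilon,R^0_\epsilon)$
to $(P,Q)$. Such a kernel trivially exists for $\epsilon\in\{0,\infty\}$ too.
Thus $D_f(P\|Q)\le d_f(\epsilon)$, and we integrate over $\nu$.
\end{proof}

\begin{lemma}\label{lem:bits}
For every $\theta$ and $l$, $\sum_iI(X_i^{(l)};G)\le I(X^{(l)};G)\le b_l$.
\end{lemma}

\begin{proof}
The first inequality follows from the chain rule and the independence of the
observations. For the second, assume $b_l<\infty$. Let $\Xi$ consist of the
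other clients' data and all random seeds except that of client $l$. It is
independent of $X^{(l)}$. Given $\Xi$, the concatenation $W$ of the messages of
client $l$ lies in a prefix-free set and determines $G$. By Kraft's inequality,
\[
 I(X^{(l)};G)\le I(X^{(l)};W\mid\Xi)\le H(W\mid\Xi)\le b_l\log2.\qedhere
\]
\end{proof}

\subsection{Sums of scores with data dependent weights}

The following lemma takes the place of a tail assumption. Its proof uses
symmetrization and contraction~\cite{LT}, followed by the Gaussian rounding
behind the little Grothendieck inequality~\cite{Nes}. Similar combinations
appear in robust mean estimation~\cite{DL,DKP}.

\begin{lemma}\label{lem:weights}
Let $X=(X_1,\dots,X_n)$ have independent coordinates, and let
$s_i=s_i(X_i)\in\R^p$ satisfy $\sum_i\E s_is_i^\top\preceq I_p$. Let
$W_1,\dots,W_n$ be real random variables, which may depend on $X$ and on each
other, such that $\E[W_i^2\mid X]\le\delta$ almost surely. Then
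\[
 \E\Bigl\|\sum_iW_is_i\Bigr\|^2\le4\sum_i\E W_i^2+16p\delta.
\]
\end{lemma}

\begin{proof}
Assume $\delta>0$. Define
\[
 Z=\max_{\beta\in[-1,1]^n}\Bigl\{\Bigl\|\sum_i\beta_is_i\Bigr\|^2-2\norm\beta^2\Bigr\},
 \qquad \psi(z)=\max_{|\beta|\le1}(2\beta z-2\beta^2).
\]
The function $\psi$ is $2$-Lipschitz and $0\le\psi(z)\le z^2/2$. Since
$\norm v^2=\sup_u(2\ang{u,v}-\norm u^2)$,
\[
 Z=\sup_{u\in\R^p}\Bigl\{\sum_i\psi(\ang{u,s_i})-\norm u^2\Bigr\}.
\]
We have $\sum_i\E\psi(\ang{u,s_i})\le\norm u^2/2$. With independent copies $s_i'$
and independent uniform signs $\sigma_i$, it follows that
\begin{align*}
 \E Z&\le\E\sup_u\Bigl\{\sum_i[\psi(\ang{u,s_i})-\psi(\ang{u,s_i'})]
   -\tfrac12\norm u^2\Bigr\}\\
 &\le2\,\E\sup_u\Bigl\{\sum_i\sigma_i\psi(\ang{u,s_i})-\tfrac14\norm u^2\Bigr\}\\
 &\le2\,\E\sup_u\Bigl\{2\sum_i\sigma_i\ang{u,s_i}-\tfrac14\norm u^2\Bigr\}
 =8\,\E\Bigl\|\sum_i\sigma_is_i\Bigr\|^2\le8p.
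\end{align*}
The third inequality is obtained one sign at a time. Indeed, for any functions
$F$ and $z$,
\begin{align*}
 2\,\E_\sigma\sup_u\{F(u)+\sigma\psi(z(u))\}
 &\le\sup_{u,u'}\{F(u)+F(u')+2|z(u)-z(u')|\}\\
 &=2\,\E_\sigma\sup_u\{F(u)+2\sigma z(u)\}.
\end{align*}

Now condition on $X$. Let $\Gamma=\E[WW^\top\mid X]$, draw
$\xi\sim\mathcal N(0,\Gamma)$, and set
$\beta_i=\sqrt{\Gamma_{ii}/\delta}\,\operatorname{sign}(\xi_i)\in[-1,1]$.
Let $\mu=\E|\mathcal N(0,1)|$, so that $\mu^2>1/2$. Gaussian regression gives
$\E_\xi\beta\xi^\top=\mu\delta^{-1/2}\Gamma$. Thus $\beta-\mu\delta^{-1/2}\xi$ is
uncorrelated with $\xi$, and $\E_\xi\beta\beta^\top\succeq\Gamma/(2\delta)$.
Pairing this inequality with the Gram matrix of the $s_i$ gives
\[
 \E\Bigl[\Bigl\|\sum_iW_is_i\Bigr\|^2\Bigm|X\Bigr]
 \le2\delta\,\E_\xi\Bigl\|\sum_i\beta_is_i\Bigr\|^2
 \le4\Tr\Gamma+2\delta Z.
\]
Taking expectations completes the proof.
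\end{proof}

\subsection{Single client information contraction}

Let $X$ and $s_i$ be as in Lemma~\ref{lem:weights}, with $X_i\sim P_i$ and
$\E s_i=0$. Let $T$ take finitely many values, with conditional law $K(t\mid x)$
and marginal law $q(t)$. Define
\[
 a=\E\Bigl\|\E\Bigl[\sum_is_i\Bigm|T\Bigr]\Bigr\|^2,\qquad
 L_i(t,y)=\frac{\E[K(t\mid X)\mid X_i=y]}{q(t)}\quad\text{for }q(t)>0.
\]
Write $\E_0$ for expectation over $(t,y)\sim q\otimes P_i$. For $M\ge1$, put
\[
 w_M(z)=(z\wedge M-1)^2+(z-M)_+,\qquad
 \delta_M=\sup_{x,x'}\sum_t\bigl(K(t\mid x)-MK(t\mid x')\bigr)_+,
\]
where $z\wedge M-1$ means $(z\wedge M)-1$, and $x,x'$ differ in at most one coordinate.

\begin{lemma}[Truncation]\label{lem:trunc}
For every $M\ge1$, $a\le8\sum_i\E_0w_M(L_i)+32p\delta_M$.
\end{lemma}

\begin{proof}
Let $\bar K_i(t\mid x)$ be the average of $K(t\mid x)$ over $x_i\sim P_i$, and set
\[
 e_i(t,x)=\bigl(K(t\mid x)-M\bar K_i(t\mid x)\bigr)_+,\qquad
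 \bar e_i(t,y)=\E[e_i(t,X)\mid X_i=y].
\]
By independence, $\E[\bar K_i(t\mid X)\mid X_i]=q(t)$. Two uses of Jensen's
inequality give
\[
 \sum_te_i(t,x)\le\delta_M,\qquad \bar e_i(t,y)\ge q(t)(L_i(t,y)-M)_+.
\]
With the convention $0/0=0$, define
\[
 W_i=\frac{e_i(T,X)}{K(T\mid X)}\cdot
 \frac{q(T)(L_i(T,X_i)-M)_+}{\bar e_i(T,X_i)}.
\]
Both factors lie in $[0,1]$, so $\E[W_i^2\mid X]\le\sum_te_i(t,X)\le\delta_M$.
Integrating over the coordinates other than $i$ shows that, for every integrable $F$,
\begin{equation}\label{eq:flag}
 \E[W_iF(T,X_i)]=\E_0[(L_i-M)_+F].
\end{equation}
In particular $\E W_i^2\le\E W_i=\E_0(L_i-M)_+$.

We have $\E[s_i\mid T]=\int s_iL_i(T,\cdot)\dd P_i$ and $\int s_i\dd P_i=0$.
Splitting $L_i$ at $M$ and using \eqref{eq:flag},
\[
 \E\Bigl[\sum_is_i\Bigm|T\Bigr]
 =\sum_i\int s_i\,(L_i(T,\cdot)\wedge M-1)\dd P_i
 +\E\Bigl[\sum_iW_is_i\Bigm|T\Bigr].
\]
For a unit vector $u$, $\sum_i\int\ang{u,s_i}^2\dd P_i\le1$. By Cauchy--Schwarz,
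the first vector on the right therefore has mean squared norm at most
$\sum_i\E_0(L_i\wedge M-1)^2$. By Jensen's inequality and
Lemma~\ref{lem:weights}, the second has mean squared norm at most
$4\sum_i\E_0(L_i-M)_++16p\delta_M$. Finally use
$\norm{v+v'}^2\le2\norm v^2+2\norm{v'}^2$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\varphi(z)=z\log z-z+1$. For $M\ge e$ and $z\ge0$,
\[
 w_M(z)\le\frac{2M}{\log M}\,\varphi(z),\qquad w_e(z)\le8(\sqrt z-1)^2.
\]
\end{lemma}

\begin{proof}
The ratio $\varphi(z)/(z-1)^2=\int_0^1(1-r)(1+r(z-1))^{-1}\dd r$ decreases in $z$.
Also $\varphi(M)\ge\frac12(M-1)\log M$, because $\log M\ge2(M-1)/(M+1)$. This
proves the first bound for $z\le M$. The second holds for $z\le e$ since
$(\sqrt e+1)^2<8$. Beyond these points each left side has derivative $1$, and
each right side has derivative at least $1$.
\end{proof}

\begin{lemma}[Single client contraction]\label{lem:single}
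If $K$ satisfies $\F$ and $\sum_iI(X_i;T)\le b$, then $a\le512\,\Cp(n,p,b,\F)$.
\end{lemma}

\begin{proof}
For fixed $y$, the pair formed by the law of $T$ given $X_i=y$ and the law $q$
is a mixture of pairs $(K(\cdot\mid x),K(\cdot\mid x'))$ in which $x,x'$ differ
in at most one coordinate. Joint convexity and Lemma~\ref{lem:levels}(a) give
\begin{equation}\label{eq:marginal}
 \E_0f(L_i)\le2\sup_\nu\int d_f\dd\nu\qquad\text{for every continuous convex }f\ge0.
\end{equation}

Fix $\tau\ge1$, and put $M_0=e^\tau$ and $M=M_0\vee(p/n)$. For $f(z)=(z-M)_+$
we have $d_f(\epsilon)\le\one\{\epsilon\ge\log M\}$. On this set of levels,
$\epsilon\ge\tau$ and $p\wedge ne^\epsilon=p$. Lemma~\ref{lem:levels}(a)
therefore gives $p\delta_M\le2V(\tau)$.

If $M>M_0$, then $M=p/n$. In this case consider the convex function
\[
 f(z)=\frac{Mu^2}{M+u},\qquad u=(z-M_0)_+.
\]
Since $(u\wedge M)^2\le2f(z)$, we have $w_M\le2w_{M_0}+4f$. Moreover
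$d_f(\epsilon)\le(e^\epsilon\wedge M)\one\{\epsilon\ge\tau\}$, so
\eqref{eq:marginal} gives $\sum_i\E_0f(L_i)\le2V(\tau)$. Whether or not $M>M_0$,
Lemma~\ref{lem:trunc} now yields
\[
 a\le16\sum_i\E_0w_{M_0}(L_i)+128V(\tau).
\]

We bound the sum in two ways. First, $\E_0\varphi(L_i)=I(X_i;T)$, so
Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:I}
 a\le32\,be^\tau/\tau+128V(\tau)\qquad(\tau\ge1).
\end{equation}
Second, $f(z)=(\sqrt z-1)^2$ has
$d_f(\epsilon)=2-2/\cosh(\epsilon/2)\le2(1\wedge\epsilon^2)$. Taking $\tau=1$ and
using Lemma~\ref{lem:scalar} and \eqref{eq:marginal},
\begin{equation}\label{eq:II}
 a\le512\,nh+128V(1).
\end{equation}
Jensen's inequality also gives $a\le p$.

Let $\Cp'\le p$ be the second term of \eqref{eq:capacity}. If $V(1)\le eb$, then
$V(1)\le\Cp'$. The bounds $a\le p$, \eqref{eq:II}, and \eqref{eq:I} at $\tau=1$
then give $a\le512\min\{p,nh,b\}+128\Cp'$. If $V(1)>eb$, then $b$ is finite and
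$\Cp'\ge eb$. Choose $\tau\ge1$ with $be^\tau/\tau=2\Cp'$. The definition of
$\Cp'$ forces $V(\tau)\le\Cp'$, and \eqref{eq:I} gives $a\le192\Cp'$.
\end{proof}

\subsection{Proof of the van Trees inequalities}

Fix $\theta$ and $l$. The law of $G$ given $X^{(l)}$, with the other datasets
averaged out, satisfies $\F_l$ by joint convexity. Let $T$ be a finite-valued
function of $G$. It also satisfies $\F_l$, and $\sum_iI(X_i^{(l)};T)\le b_l$ by
Lemma~\ref{lem:bits}. Lemma~\ref{lem:single}, applied to
$s_i=(J_l^\dagger)^{1/2}s_{li}$, gives
\[
 \E_\theta\bigl\|(J_l^\dagger)^{1/2}\E_\theta[S_l\mid T]\bigr\|^2\le512\,\Cp_l.
\]
Let $T$ run through refining finite partitions that generate $\sigma(G)$. By
martingale convergence in $L^2$, the left side tends to $\Tr(J_l^\dagger A_l)$.
Conditional expectation decreases covariance, so $A_l\preceq J_l$. With
\eqref{eq:decomp}, this proves \eqref{eq:main}.

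The matrices $B_l=(J_l^\dagger)^{1/2}A_l(J_l^\dagger)^{1/2}$ are feasible in
Theorem~\ref{thm:matrix}, and $A_l=J_l^{1/2}B_lJ_l^{1/2}$. Hence \eqref{eq:vt}
completes the proof of that theorem. Finally,
$\Tr A_l\le(\norm{J_l}_\op\Tr B_l)\wedge\Tr J_l$. This gives
Proposition~\ref{prop:trace}, and \eqref{eq:vt} gives Theorem~\ref{thm:scalar}.\qed

\section{Evaluation and Attainment of the Capacity}

\subsection{Concentrated and approximate privacy}\label{app:capacity}

\begin{proof}[Proof of Proposition~\ref{prop:zcdp}]
A law $\nu$ is admissible exactly when
\begin{equation}\label{eq:adm}
 \int\frac{e^{(\lambda+1)\epsilon}+e^{-\lambda\epsilon}}{1+e^\epsilon}\dd\nu
 \le e^{\rho\lambda(\lambda+1)}\qquad\text{for all }\lambda>0.
\end{equation}
At $\lambda=1$ this reads $\int4\sinh^2(\epsilon/2)\dd\nu\le\kappa:=e^{2\rho}-1$.
The integrand is at least $\epsilon^2$, and at least $e^\epsilon/3$ when
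$\epsilon\ge1$. So $h\le\kappa$, $V(1)\le3n\kappa$ and $\Cp\le4n\kappa$.
Pure $\sqrt{2\rho}$-DP implies $\rho$-zCDP~\cite{BS}, so the point mass at
$\sqrt{2\rho}$ is admissible and $h\asymp\rho\wedge1$.

Put $Q(\epsilon)=\exp\{-(\epsilon-\rho)_+^2/(4\rho)\}$. We claim that, for $\tau\ge1$,
\begin{equation}\label{eq:V}
 \tfrac1{16}V^*(\tau)\le V(\tau)\le2V^*(\tau),\qquad
 V^*(\tau)=\max_{\epsilon\ge\tau\vee\rho}(p\wedge ne^\epsilon)Q(\epsilon).
\end{equation}
Since $e^\tau/\tau$ increases on $[1,\infty)$, this implies \eqref{eq:zcdp}.

For the upper bound, \eqref{eq:adm} gives $\nu\{\infty\}=0$ and
$\int e^{\lambda\epsilon}\dd\nu\le2e^{\rho\lambda(\lambda+1)}$ for $\lambda\ge0$.
The function $\phi(\epsilon)=\log(p\wedge ne^\epsilon)$ is concave and
nondecreasing. Thus $\phi+\log Q$ attains its maximum over $[\tau,\infty)$ at some
$\epsilon_*\ge\rho$. Set $\lambda=(\epsilon_*-\rho)/(2\rho)$. First order
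optimality and concavity give
$\phi(\epsilon)\le\phi(\epsilon_*)+\lambda(\epsilon-\epsilon_*)$ for all
$\epsilon\ge\tau$. Therefore
\[
 V(\tau)\le2\exp\{\phi(\epsilon_*)-\lambda\epsilon_*+\rho\lambda(\lambda+1)\}
 =2V^*(\tau).
\]

For the lower bound, fix $\epsilon\ge1\vee\rho$. Put mass $r=Q(\epsilon)/16$ at
$\epsilon$ and the rest at $0$. For \eqref{eq:adm} it suffices that
$1+r(e^{\lambda\epsilon}-1)\le e^{\rho\lambda(\lambda+1)}$. The two sides agree
at $\lambda=0$. With $x=\rho(2\lambda+1)\ge\rho$, the same inequality between
their derivatives is equivalent to
\[
 \epsilon/16\le x\exp\{(\epsilon-x)^2/(4\rho)\}.
\]
This is clear if $x\ge\epsilon/2$. Otherwise the right side is at least
$\rho\cdot\epsilon^2/(16\rho)\ge\epsilon/16$. So \eqref{eq:V} holds.

(i) The supremum in \eqref{eq:zcdp} is at most $16V(1)\lesssim p\wedge n\rho$.
Levels $\epsilon\le8$ contribute $O(b)$ to it. For $\epsilon\ge8$, we have
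$(\epsilon-\rho)^2/(4\rho)\ge(\epsilon+1)\log(en)$, so
$ne^\epsilon Q(\epsilon)\le1\le b$.

(ii) Here constants depend on $\rho$. Let $\epsilon_1=\rho+2\sqrt{\rho\Lambda}$.
Then $Q(\epsilon_1)=b/(en)$ and $ne^{\epsilon_1}\lesssim n^2\le p$. The lower bound
follows from the level $\epsilon_1$ if $\epsilon_1\ge1$, and from the first term
of \eqref{eq:zcdp} otherwise. For the upper bound let
$\epsilon_2=\epsilon_1+2\rho+1$. Levels below $\epsilon_2$ contribute at most
$be^{\epsilon_2}/\epsilon_2$. The function $e^\epsilon Q(\epsilon)$ decreases
beyond $3\rho$, so higher levels contribute at most
$ne^{\epsilon_2}e^{-(\sqrt\rho+\sqrt\Lambda)^2}\lesssim b$.

(iii) The supremum is attained at $\epsilon=\rho\vee(\ell\wedge3\rho)$, and it is
at least the first term of \eqref{eq:zcdp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
A law $\nu$ is admissible exactly when
$\int(e^\epsilon-e^{\epsilon_0})_+/(1+e^\epsilon)\dd\nu\le\delta$. The point mass
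at $\epsilon_0$ is admissible. So is the law with mass $\delta$ at infinity and
the rest at $0$. The integrand is at least
$\frac12(1-e^{\epsilon_0-\epsilon})_+$. This is $\gtrsim1\wedge\epsilon^2$ for
$\epsilon\ge2\epsilon_0$, and at least $1/6$ for $\epsilon\ge\epsilon_0+\frac12$.
Hence $h\asymp(1\wedge\epsilon_0^2)+\delta$, and
\[
 \bigl[(p\wedge ne^{\epsilon_0})\one\{\tau\le\epsilon_0\}\bigr]\vee p\delta\le V(\tau)
 \le2(p\wedge ne^{\epsilon_0})\one\{\tau<\epsilon_0+\tfrac12\}+6p\delta.
\]
So the second term of \eqref{eq:capacity} has order $p\delta$ if
$\epsilon_0\le\frac12$, and order
$\min\{p,ne^{\epsilon_0},be^{\epsilon_0}/\epsilon_0\}+p\delta$ if $\epsilon_0\ge1$.
For $\frac12<\epsilon_0<1$, the sum of the two terms has order
$\min\{p,n,b\}+p\delta$. The formula follows in each case.
\end{proof}

The estimates of $h$ in these proofs also give the last sentence of
Theorem~\ref{thm:optimal}.

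\subsection{Two channels}\label{app:channels}

Both channels release $r$ conditionally independent bits $Y_1,\dots,Y_r$.

The \emph{sine channel} is used at levels $0<\epsilon\le1$. On input $z\in\R^r$,
it releases signs with $\E[Y_c\mid z]=\frac12\sin(\omega z_c)$, where
$0<\omega\le\epsilon/2$. The log probability of an output is $\omega$-Lipschitz
in each $z_c$. The channel is therefore $\epsilon$-DP if adjacent datasets give
inputs at $\ell_1$ distance at most $2$. It uses $r$ bits.

The \emph{occupancy channel} is the unary encoding of~\cite{WBLJ}, applied to a
set, and is used at levels $\epsilon\ge1$. On input $O\subseteq[r]$, it releases
$Y_c\in\{0,1\}$ with mean $1/2$ for $c\in O$ and mean $u=1/(1+e^\epsilon)$
otherwise. Suppose that replacing an observation adds at most one element to $O$
and removes at most one. Then the likelihood ratio is at most
$\frac{1/2}{u}\cdot\frac{1-u}{1/2}=e^\epsilon$, so the channel is $\epsilon$-DP.
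We encode its output with the Shannon code for $r$ independent
$\mathrm{Bernoulli}(u)$ bits. A word with $N$ ones has length at most
$1+(\epsilon N+re^{-\epsilon})/\log2$. The expected length is thus
\begin{equation}\label{eq:length}
 \lesssim1+\epsilon\,(\E|O|+re^{-\epsilon}).
\end{equation}

In each construction below, a level is drawn publicly from an admissible law,
independently for each client. The client then runs a mechanism that is private
at that level or a lower one, or stays silent. By Lemma~\ref{lem:levels}(b),
this satisfies $\F$. We assign each level a \emph{gain} $\gamma$, with gain zero
for silence. Suppose the expected length at each level is at most
$C(1+\gamma/\lambda)$. If the client is publicly activated with probability
$1\wedge b/\{C(1+\E\gamma/\lambda)\}$, it meets the bit budget. Since $b\ge1$,
its mean gain becomes
\begin{equation}\label{eq:thin}
 \bar\gamma\gtrsim\min\{\E\gamma,b\lambda\}.
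\end{equation}

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

Consider the model on $\{0,1,\dots,p\}$ in which symbol $j\ge1$ has probability
$\theta_j$. Take $\Theta=[\theta_*/2,3\theta_*/2]^p$, with $\theta_*\le1/(2p)$ to
be chosen, and work at $\theta=\theta_*\one$. There
$I_x=\theta_*^{-1}I_p+\one\one^\top/(1-p\theta_*)$ has condition number at most $2$.
By \eqref{eq:decomp}, it suffices to show $\Tr(J^{-1}A)\gtrsim\Cp/K$ for one
client. We do this for each term of \eqref{eq:capacity}, and then use the
construction for the larger term.

Given $r\le p$, form $r$ disjoint cells, each containing $\lfloor p/r\rfloor$
nonzero symbols. Let $N_c$ be the number of observations in cell $c$, let
$v=\E N_c$, and put $\zeta_c=(N_c-v)/\sqrt v$. The vector $\zeta$ is a linear
function of the score and $\Cov(\zeta)\preceq I_r$. Conditionally on the public
level, this gives
\begin{equation}\label{eq:cells}
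 \Tr(J^{-1}A)\ge\sum_c\Var(\E[\zeta_c\mid G])
 \ge\sum_c\frac{\Cov(N_c,Y_c)^2}{v\Var(Y_c)}.
\end{equation}
The unconditional matrix $A$ is the average of the conditional ones.

\emph{The first term.}
Take $\theta_*=1/(2p)$. Stay silent at level $0$, and replace any other level
$\epsilon$ by $\epsilon\wedge1$. Set $\gamma=p\wedge n\epsilon^2$,
$r=\lceil\gamma\rceil$ and $\omega=\frac12\sqrt{\gamma/n}$. Apply the sine channel
to $z_c=N_c-v$. We have $n/(4r)\le v\le n/(2r)$, so $\omega^2v\le1/8$, and also
$\omega^2\le1/4$. The binomial moments satisfy $\varsigma^2:=\E z_c^2\in[v/2,v]$
and $\E z_c^4\le3\varsigma^4+\varsigma^2$. Hence
\[
 2\Cov(N_c,Y_c)=\E[z_c\sin(\omega z_c)]
 \ge\omega\E z_c^2-\tfrac16\omega^3\E z_c^4\ge\omega v/4.
\]
So \eqref{eq:cells} is $\gtrsim r\omega^2v\gtrsim\gamma$, and the length is at
most $1+\gamma$. If $p\ge n$, a law nearly attaining $h$ gives $\E\gamma\ge nh/2$.
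Otherwise the point mass at $\epsilon_0$ gives $\gamma\ge(p\wedge nh)/K$.
Now \eqref{eq:thin} with $\lambda=1$ yields
$\Tr(J^{-1}A)\gtrsim\min\{p,nh,b\}/K$.

\emph{The second term.}
Fix $\tau\ge1$. Put $\bar\epsilon=\tau\vee\log(p/n)$ and
$\theta_*=e^{-\bar\epsilon}/(2n)$. Stay silent at levels below $\tau$. Replace any
other level $\epsilon$ by $\epsilon\wedge\bar\epsilon$, which leaves
$\gamma=p\wedge ne^\epsilon$ unchanged. Take $r=\lceil\gamma\rceil$, and apply the
occupancy channel to $O=\{c:N_c>0\}$.

If $\epsilon=\bar\epsilon$, then $r=p$ and $v=e^{-\epsilon}/2$. Otherwise
$\theta_*=1/(2p)$ and $r=\lceil ne^\epsilon\rceil$. In both cases
$e^{-\epsilon}/8\le v\le e^{-\epsilon}/2$. Therefore
\[
 \Cov(N_c,Y_c)=(\tfrac12-u)\,v\,(1-v/n)^n\gtrsim v,\qquad
 \Var(Y_c)\le u+v\lesssim v,
\]
and \eqref{eq:cells} is $\gtrsim r\ge\gamma$. Throughout $\Theta$ we have
$\E|O|\le re^{-\epsilon}$. By \eqref{eq:length}, the expected length is
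$\lesssim1+\gamma\epsilon e^{-\epsilon}\le1+\gamma\tau e^{-\tau}$. Choose an
admissible law with $\E\gamma\ge V(\tau)/2$. Then \eqref{eq:thin} with
$\lambda=e^\tau/\tau$ gives $\Tr(J^{-1}A)\gtrsim\min\{V(\tau),be^\tau/\tau\}$.
A nearly optimal $\tau$ completes the proof.\qed

\section{Application Derivations}\label{app:applications}

For lower bounds we use product priors whose coordinates have density
proportional to the square of a cosine vanishing at $\pm R$. In dimension $p$
they have $\Tr J_\pi\asymp p/R^2$. The finite and Gaussian submodels below satisfy
Assumption~\ref{ass:reg} for every protocol, by differentiation under the
integral. We also use that $\Cp(p)$ is nondecreasing and $\Cp(p)/p$ is
nonincreasing, as is clear from \eqref{eq:capacity}.

\subsection{Distribution estimation}

\paragraph{Lower bound}
Let $p=\lfloor k/2\rfloor$. For $j\le p$ put $\theta_{2j-1}=1/k+\beta_j$ and
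$\theta_{2j}=1/k-\beta_j$, where $|\beta_j|\le1/(2k)$. A remaining symbol has
probability $1/k$. The information of one observation about $\beta$ is diagonal,
with entries at most $4k$. Theorem~\ref{thm:scalar} gives
\[
 \mathcal R_k\gtrsim\frac{k^2}{mnk\,\Cp(k)+k^3}
 \asymp\frac1k\wedge\frac{k}{mn\,\Cp(k)}.
\]

For the other term let $k\ge4n^2$, and fix a client with symbol counts $N_j$. Put
$\bar L(G,j)=\E[N_j\mid G]/(n\theta_j)$. This is the average over $i$ of the
ratios $\Pr(X_i=j\mid G)/\theta_j$. Let $\E_0$ denote expectation with $G$ and
$j\sim\theta$ independent. Convexity of $\varphi$ and Lemma~\ref{lem:bits} give
$n\E_0\varphi(\bar L)\le b$. With $M=4k/n$, Lemma~\ref{lem:scalar} then gives
$n\E_0(\bar L\wedge M-1)^2\le2bM/\log M$. Next, $Mn\theta_j\ge2$, and
$(N-2)_+^2\le N(N-1)(N-2)$ for integers $N\ge0$. By Jensen's inequality,
\[
 n\E_0(\bar L-M)_+^2\le\sum_j\frac{\E(N_j-2)_+^2}{n\theta_j}
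 \le\sum_j(n\theta_j)^2\le\frac{2n^2}k\le1.
\]
The client's score for $\beta_j$ is $N_{2j-1}/\theta_{2j-1}-N_{2j}/\theta_{2j}$, so
\[
 \Tr A_l\le2\sum_j\frac{\Var(\E[N_j\mid G])}{\theta_j^2}
 \le4kn^2\,\E_0(\bar L-1)^2\lesssim\frac{bk^2}{\log(k/n)}.
\]
By \eqref{eq:vt} and \eqref{eq:decomp},
$\mathcal R_k\gtrsim k^{-1}\wedge\{\log(k/n)/(mb)\}$.

\paragraph{Upper bound}
Let $k\ge4n$ and $\ell=\log(k/n)>1$. The zero estimator has risk at most $2/k$.
For the other bound we combine the two channels with public hashing, as
in~\cite{WBLJ,Zhou}. Represent a client's data by the $n$ distinct tokens $(j,i)$,
$1\le i\le N_j$. Replacing an observation removes one token and adds one.
Independently for each client, assign every possible token a public uniform cell
in $[r]$ and a public uniform sign. Write $c_j$ and $\sigma_j$ for those of $(j,1)$.

Let $\eta_j=\Pr(N_j\ge1)=1-(1-\theta_j)^n$. At each active level, with gain
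$\gamma$, we construct statistics $Z_j$ such that, conditionally on the level,
\begin{equation}\label{eq:Z}
 \E Z_j=\eta_j,\qquad \E Z_j^2\lesssim n/\gamma.
\end{equation}

For $0<\epsilon\le1$, take $\gamma=n\epsilon^2$, $r=\lceil\gamma\rceil$ and
$\omega=\epsilon/2$. Apply the sine channel to the sums of the signs of the
client's tokens in each cell. Averaging over the hashing,
\[
 \E[\sigma_jY_{c_j}\mid X]=\frac{\sin\omega}2
 \Bigl(1-\frac{1-\cos\omega}r\Bigr)^{n-1}\one\{N_j\ge1\}.
\]
The coefficient is known. It is $\gtrsim\epsilon$, because
$(1-\cos\omega)/r\le1/(8n)$. Dividing $\sigma_jY_{c_j}$ by it gives \eqref{eq:Z}.
The length is at most $1+\gamma$.

For $1\le\epsilon\le\ell$, take $\gamma=ne^\epsilon$ and $r=\lceil\gamma\rceil$.
Apply the occupancy channel to the set of cells that contain one of the client's
tokens. Averaged over the hashing, $\E[Y_{c_j}\mid X]$ is $1/2$ if $N_j\ge1$.
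Otherwise it equals
\[
 u'=\tfrac12-(\tfrac12-u)(1-1/r)^n.
\]
Here $u'\lesssim e^{-\epsilon}$ and $\frac12-u'\gtrsim1$. Since
$\eta_j\le2n/k\le2e^{-\epsilon}$, the statistic
$Z_j=(Y_{c_j}-u')/(\frac12-u')$ satisfies \eqref{eq:Z}. As $|O|\le n$,
\eqref{eq:length} bounds the expected length by a constant times
$1+\gamma\epsilon e^{-\epsilon}$.

Now randomize the level as in Appendix~\ref{app:optimal}. Either cap it at $1$ and
use the first scheme, or fix $\tau\in[1,\ell]$, stay silent below $\tau$, cap the
level at $\ell$ and use the second. By \eqref{eq:thin}, we can achieve mean gain
\[
 \bar\gamma\gtrsim\min\{k,nh,b\}
 +\sup_{1\le\tau\le\ell}\min\{be^\tau/\tau,V(\tau)\}
 \ge\Cp(k)\wedge\frac{bk}{n\ell}.
\]
The last step uses $V(\tau)\le V(\ell)$ for $\tau>\ell$. If $\Cp(k)=0$ the zero
estimator suffices, so assume $\bar\gamma>0$.

Let $\gamma_l$ be the realized gain of client $l$, and set
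$\hat\eta_j=\sum_l\gamma_lZ_{lj}/(m\bar\gamma)$, with silent clients contributing
zero. By \eqref{eq:Z}, $\hat\eta_j$ is unbiased with variance
$\lesssim n/(m\bar\gamma)$. On $[0,2/k]$ the map $x\mapsto1-(1-x)^n$ has derivative
at least $n/2$. Projecting $\hat\eta_j$ onto its range and inverting it gives
\[
 \E\norm{\hat\theta-\theta}^2\lesssim\frac k{mn\bar\gamma}
 \lesssim\frac k{mn\,\Cp(k)}+\frac\ell{mb}.
\]
This proves Proposition~\ref{prop:discrete}.\qed

\subsection{Nonparametric regression}

Constants may now depend on $\alpha$. Take a smooth $\phi$ with compact support
in $(0,1)$ and $\int\phi^2=1$, and put $g_\theta(x)=\sum_{j\le p}\theta_j\sqrt p\,
\phi(px-j+1)$. These functions lie in the H\"older ball when
$|\theta_j|\le cp^{-\alpha-1/2}$ for a small $c>0$. The $p$ bumps are orthonormal,
so $I_x=I_p$, and the prior has $\Tr J_\pi\asymp p^{2\alpha+2}$.
Theorem~\ref{thm:scalar} gives
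$\mathcal R_\alpha\gtrsim p^2/\{mn\,\Cp(p)+p^{2\alpha+2}\}$, which is the lower bound.

For the upper bound, we may enlarge $p\ge2n$ to a multiple of
$d=\lceil\alpha\rceil$. Divide $[0,1]$ into $p$ equal intervals. Replace each
observation by the index of the interval containing $U$ and the sign of $Y$.
This gives a distribution $\theta$ on $k=2p$ symbols with all probabilities at
most $2/k$, which we estimate as above. With $\Phi$ the standard normal
distribution function, $p\theta_{j,+}$ is the average of $F=\Phi\circ g$ over the
$j$th interval, and $\norm F_{C^\alpha}\lesssim1$.

Group the intervals into consecutive blocks of $d$. On each block, let $\hat F$
be the polynomial of degree below $d$ with the estimated averages. It exists and
is unique, since a polynomial with $d$ vanishing averages has $d$ distinct roots.
After rescaling, this reconstruction is a fixed linear map that reproduces such
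polynomials. Taylor's theorem therefore gives
\[
 \norm{\hat F-F}_{L^2}^2\lesssim p^{-2\alpha}+p\norm{\hat\theta-\theta}^2.
\]
Finally clip $\hat F$ to $[\Phi(-1),\Phi(1)]$ and apply $\Phi^{-1}$, which is
Lipschitz there. The upper bound in \eqref{eq:discrete} completes the proof of
Proposition~\ref{prop:regression}.\qed

\end{document}
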